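# Stochastic ADMM Needs Averaging: Sharp Bounds for Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic ADMM of Ouyang, He and Gray has error $O(1/\sqrt t)$ when all $t$ iterates are averaged. We determine how much of this averaging can be dropped. With their stepsizes, the average of the last $w$ iterates has worst-case objective error $\Theta(\sqrt{\log(1+t/w^2)})$ and worst-case feasibility violation $\Theta(t^{-1/4}\sqrt{\log(1+t/w^2)})$, for all $1\le w\le t$. In particular, the worst-case error of the last iterate *grows* like $\sqrt{\log t}$, even for the constraint $x=y$ and a start arbitrarily close to a saddle point. In contrast with proximal SGD, no choice of stepsizes repairs this. For every stepsize schedule and every fixed penalty, the worst-case objective error is $\Omega(\min\{1,\sqrt t/w\})$.

## 1 Introduction

The Alternating Direction Method of Multipliers (ADMM) [2] solves a linearly constrained problem by treating its two blocks of variables in turn. Ouyang, He and Gray [1] replaced one block minimization by a stochastic subgradient step; see also [3, 4]. They proved an $O(1/\sqrt t)$ rate that depends neither on the norms of the constraint matrices nor on any regularity of the second function. Their guarantee concerns the average of all iterates. Averaging destroys sparsity and low rank, so one would prefer to return the last iterate, or an average of only a few.

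For stochastic gradient descent (SGD), this costs very little. The last iterate has error $\Theta(\log t/\sqrt t)$ [5, 6], and horizon-dependent stepsizes remove the logarithm [7, 8]. The same holds for proximal SGD with an arbitrary convex regularizer [9], where exact bounds are now known [10]. For deterministic ADMM, the last iterate is slower than the average but still has rate $O(1/\sqrt t)$ [11]; related lower bounds for the KKT residual appear in [12]. Non-ergodic rates for stochastic constrained problems have been obtained by changing the method, for instance through extrapolation [13, 14, 15]. We know of no last-iterate or sharp suffix-averaging bounds for the original algorithm on nonsmooth convex problems.

### 1.1 Stochastic Setting and Suffix Averages

As in [1], we consider
$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\ \mathbb E_\xi\,\theta_1(x,\xi)+\theta_2(y)\quad\text{s.t.}\quad Ax+By=b. \tag{1}$$
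Here $\mathcal X$ is compact and convex, and $\mathcal Y$ is closed and convex. The functions $\theta_1(x)=\mathbb E\,\theta_1(x,\xi)$ and $\theta_2$ are real-valued and convex. Given iterates $u_k=(x_k,y_k)$, we study the suffix average
$$\bar u_{t,w}=\frac1w\sum_{k=t-w+1}^{t}u_k,\qquad 1\le w\le t .$$
The case $w=1$ is the last iterate. The case $w=t$ is the output of [1], up to a shift of the $x$-indices by one.

### 1.2 Our Contributions

Our main results are lower bounds. Theorem 1 gives the exact order of both error measures of [1], for every window $w$. Theorem 2 allows arbitrary stepsizes, chosen with knowledge of $t$ and $w$. It shows that the rate $O(1/\sqrt t)$ requires $w=\Omega(t)$, and that any vanishing guarantee requires $w/\sqrt t\to\infty$. Theorem 3 uses a problem of fixed dimension to show that a horizon-independent penalty schedule cannot rescue the last iterate either. Thus subgradient steps and ADMM each have a last-iterate rate, but their combination has none.

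Several tools come from earlier work. A maximum of affine functions that reveals one direction per step is a classical device [20], used for the last iterate of SGD in [6]. Slow rotations [11] and averaged shifts [19] are standard hard examples for splitting and fixed-point methods. Our upper bound combines the monotone-operator view of ADMM [18], the moving comparison point of [8], and comparison with a noiseless trajectory, as used for stochastic fixed-point residuals in [16, 17]. The new step is to make many subgradient steps reach the multiplier simultaneously, and to convert this signal into objective error.

### 1.3 Notations

We write $\theta(u)=\theta_1(x)+\theta_2(y)$ and $r(u)=Ax+By-b$. The number $D$ bounds the diameter of $\mathcal X$, and $\Pi$ denotes Euclidean projection. The letters $c,C$ denote positive absolute constants, which may change between occurrences. With $M$ and $(u_*,\lambda_*)$ as below and penalty $\beta$, put
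$$\Lambda=\sqrt{\log(1+t/w^2)},\qquad \Gamma=MD+\frac{\beta\|B(y_0-y_*)\|^2+\|\lambda_*\|^2/\beta}{\sqrt t}.$$

### 1.4 Assumptions

**Assumption 1.** For all $x\in\mathcal X$, we have $\theta_1'(x):=\mathbb E\,\theta_1'(x,\xi)\in\partial\theta_1(x)$ and $\mathbb E\|\theta_1'(x,\xi)\|^2\le M^2$.

**Assumption 2.** The $y$-subproblem has a minimizer for every input. There are a feasible $u_*$ and a multiplier $\lambda_*$ such that $\mathcal L(u):=\theta(u)-\theta(u_*)-\langle\lambda_*,r(u)\rangle\ge0$ on $\mathcal X\times\mathcal Y$.

The lower bounds hold in a small subclass $\mathcal P(M,D)$, defined by the following conditions.

- There is no noise, and $\theta_1$ is piecewise linear and $M$-Lipschitz.
- The function $\theta_2$ is linear, $\mathcal Y$ is a polyhedral cone, $B=I$ and $b=0$.
- We have $0\in\mathcal X$ and $y_0=0$. Both functions vanish at $0$ and are nonnegative on their sets.

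In this class $(u_*,\lambda_*)=0$ is a saddle point. Hence $y$ and $\lambda$ start at optimal values and $\Gamma=MD$. Exact ADMM solves every such problem in one iteration.

## 2 Stochastic ADMM Algorithm and the Hard Problems

**Algorithm 1 (Stochastic ADMM [1]).** Start from $x_0\in\mathcal X$, $y_0$ and $\lambda_0=0$. For $k=1,2,\dots$, draw an independent sample $\xi_k$, put $g_k=\theta_1'(x_{k-1},\xi_k)$, and compute

1. $x_k=\arg\min_{x\in\mathcal X}\ \langle g_k,x\rangle+\frac\beta2\|Ax+By_{k-1}-b-\lambda_{k-1}/\beta\|^2+\frac{1}{2\eta_k}\|x-x_{k-1}\|^2$;
2. $y_k\in\arg\min_{y\in\mathcal Y}\ \theta_2(y)+\frac\beta2\|Ax_k+By-b-\lambda_{k-1}/\beta\|^2$;
3. $\lambda_k=\lambda_{k-1}-\beta\, r(u_k)$.

Multiplying the constraint by $\sqrt\beta$ and dividing $\lambda$ by $\sqrt\beta$ reduces any fixed penalty to $\beta=1$. We use this normalization in the proofs of Theorems 1 and 2.

Our hard problems have the constraint $y=Kx$, where $y$ is rescaled along with the constraint. Put $s_k=\lambda_{k-1}+Kx_k$. The problems come in pairs that share $K$, $\mathcal X$ and $\theta_1$.

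In the **free problem**, $\mathcal Y$ is a subspace $V$ and $\theta_2=0$. Then $y_k=\Pi_Vs_k$ and $\lambda_k=\Pi_{V^\perp}s_k$.

In the **walled problem**, we choose a unit vector $e\in V^\perp$ and a number $R\ge0$, and set $\mathcal Y=V+\mathbb R_+e$ and $\theta_2(y)=R\langle e,y\rangle$. Then
$$y_k=\Pi_Vs_k+\gamma_ke,\qquad \lambda_k=\Pi_{V^\perp}s_k-\gamma_ke,\qquad \gamma_k=(\langle e,s_k\rangle-R)_+, \tag{2}$$
and therefore
$$\theta(\bar u_{t,w})-\theta(u_*)\ \ge\ \frac Rw\sum_{k=t-w+1}^t\gamma_k. \tag{3}$$

Let $\ell_k=\langle e,\lambda_k\rangle$ in the free run. The two runs agree until $\ell_k$ first exceeds $R$. At that step the objective is at least $R$ times the overshoot. We will make the multiplier set a new record at height $t^{1/4}$ while moving at speed $t^{-1/4}\sqrt{\log t}$.

## 3 Main Results on Convergence Rates

We first record that a fixed convex function can deliver a prescribed sequence of "kicks" $f_k$. One extra coordinate $\chi$ serves as a clock.

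**Lemma 1.** *Let $x=(\chi,v)\in[0,\chi_0]\times\mathcal X'$, where $\chi_0>0$ is the initial value of $\chi$. Suppose that $\chi$ is absent from the constraint, or occurs only in one row $y'=a\chi$, where $y'$ is a free coordinate with no cost and initial value $0$. Fix the stepsizes, the penalties, and vectors $f_1,\dots,f_t$ of norm at most $3M/4$.*

*There is a convex, piecewise linear, $M$-Lipschitz function $\theta_1\ge0$ with $\theta_1(0)=0$, depending on $v$ only through the numbers $\langle f_j,v\rangle$, with the following property. As long as the iterates satisfy*
$$\langle f_k,v_{k-1}\rangle=0\quad\text{and}\quad\langle f_j,v_{k-1}\rangle\ge0\ \text{ for all }j, \tag{4}$$
*the function $\theta_1$ is differentiable at $x_{k-1}$ and $\nabla_v\theta_1(x_{k-1})=-f_k$.*

Our main theorem concerns the stepsizes of [1].

**Theorem 1.** *Let $\eta_k=D/(M\sqrt{2k})$ and $\beta>0$.*

*(i) Under Assumptions 1 and 2, for all $1\le w\le t$,*
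$$\mathbb E\,|\theta(\bar u_{t,w})-\theta(u_*)|\le C\,\Gamma\Lambda,\qquad \mathbb E\|r(\bar u_{t,w})\|\le C\sqrt{\Gamma/\beta}\;t^{-1/4}\Lambda .$$

*(ii) Let $t\ge t_0(M,D,\beta)$ and $1\le w\le t$. Each of the inequalities*
$$\theta(\bar u_{t,w})-\theta(u_*)\ge c\,MD\,\Lambda,\qquad \|r(\bar u_{t,w})\|\ge c\sqrt{MD/\beta}\;t^{-1/4}\Lambda$$
*holds for some problem in $\mathcal P(M,D)$ with constraint $x=y$ and with $x_0$ arbitrarily close to $x_*$.*

The worst-case orders are therefore as follows.

| Output | Objective error | Feasibility violation |
|---|---|---|
| $w=t$ | $t^{-1/2}$ | $t^{-3/4}$ |
| $\sqrt t\le w\le t$ | $\sqrt t/w$ | $t^{1/4}/w$ |
| $w=1$ | $\sqrt{\log t}$ | $t^{-1/4}\sqrt{\log t}$ |

The upper bounds in the first row are essentially those of [1], after optimizing the weight placed there on feasibility.

**Remark 1.** The hard problems depend on $t$. In Hilbert space, with $\theta_2$ allowed to be proper, convex and lower semicontinuous, one problem suffices. Take the direct sum over $j\ge1$ of the walled problems from (ii) with parameters $2^{-j}M$ and $2^{-j}D$, window $w=1$, and horizons $t_j$ such that $4^{-j}\sqrt{\log t_j}\to\infty$. All blocks use the same stepsizes, and the algorithm acts blockwise. The sum has compact $\mathcal X$, Lipschitz $\theta_1$, constraint $x=y$ and a saddle point. By (i), applied to each block, the full average has error $O(1/\sqrt t)$. By (ii), $\limsup_t\theta(u_t)=+\infty$.

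### 3.1 Extension: Arbitrary Stepsizes

The next result covers all deterministic schedules, including those that make the last iterate of SGD optimal.

**Theorem 2.** *Let $t\ge2$ and $1\le w\le t$, and let $\beta,\eta_1,\dots,\eta_t$ be any positive numbers. There is a problem in $\mathcal P(M,D)$ on which, for every choice of subgradients,*
$$\theta(\bar u_{t,w})-\theta(u_*)\ \ge\ c\,MD\,\min\{1,\sqrt t/w\}.$$

The starting point already has objective error at most $MD$. So for $w\le\sqrt t$, no schedule improves on that guarantee by more than a constant factor. For $w\ge\sqrt t$, the inequality $\Lambda\le\sqrt t/w$ shows that the stepsizes of [1] are optimal on $\mathcal P(M,D)$ up to a constant factor.

### 3.2 Extension: Time-Varying Penalty

Now let iteration $k$ use a penalty $\beta_k$ in all three lines.

**Theorem 3.** *Let $(\eta_k)$ and $(\beta_k)$ be infinite positive sequences with $\eta_k\to0$ and $\sum_k\eta_k=\infty$. For infinitely many $t$, there is a problem in $\mathcal P(M,D)$ with $x\in\mathbb R^3$ and $y\in\mathbb R^2$ on which*
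$$\theta(u_t)-\theta(u_*)\ge MD/64 .$$
*For the parameters of Theorem 1, this holds for every $t\ge1$.*

## 4 Summary and Future Work

The averaging in [1] cannot be reduced by more than a constant factor without losing the rate, whatever the stepsizes. With the original stepsizes, the cost of a shorter window is described exactly by $\sqrt{\log(1+t/w^2)}$.

Our objective lower bounds use a linear $\theta_2$ whose slope grows with $t$, and Theorem 2 also uses a large $\|A\|$. The guarantee of [1] is uniform in both quantities. We have not determined the best rates when these quantities are bounded. We also leave open the best last-iterate rate when both $(\eta_k)$ and $(\beta_k)$ may depend on the horizon.

## 5 Appendix

### 5.1 Monotonicity Relation

Let $\beta=1$, and translate so that $u_*=0$ and $b=0$. Let $y(s)$ minimize $\theta_2(y)+\frac12\|By-s\|^2$ over $\mathcal Y$, and put $P(s)=By(s)$ and $Q(s)=s-P(s)$. For $z=(x,s)$, define $T_k(z;g)=(x^+,s^+)$ by
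$$x^+=\arg\min_{x'\in\mathcal X}\ \langle g,x'\rangle+\tfrac12\|Ax'+P(s)-Q(s)\|^2+\tfrac1{2\eta_k}\|x'-x\|^2,\qquad s^+=Q(s)-Ax^+ .$$
With $s_k=\lambda_{k-1}-Ax_k$ and $z_k=(x_k,s_k)$, we have $By_k=P(s_k)$ and $\lambda_k=Q(s_k)$. Hence $z_k=T_k(z_{k-1};g_k)$ for $k\ge2$.

Let $H_k=\mathrm{diag}(I/\eta_k,I)$. Write $\|z\|_k^2=\langle z,H_kz\rangle$, and $|q|_k^2=\langle q,H_k^{-1}q\rangle$ for the dual norm.

**Lemma 2.** *Let $z^+=T_k(z;g)$ and $z'^+=T_j(z';g')$, and put $q=H_k(z-z^+)$ and $q'=H_j(z'-z'^+)$. Let $\Delta$ denote an unprimed quantity minus its primed counterpart. Then $\|\Delta P\|^2+\|\Delta Q\|^2\le\|\Delta s\|^2$ and*
$$\langle\Delta q,\Delta z^+\rangle\ge\langle\Delta g,\Delta x^+\rangle. \tag{5}$$
*If $j=k$, then*
$$\|\Delta z^+\|_k\le\|\Delta z-(\eta_k\Delta g,0)\|_k. \tag{6}$$

*Proof.* The vector $B^TQ(s)$ is a subgradient at $y(s)$ of $\theta_2$ restricted to $\mathcal Y$. Hence $\langle\Delta P,\Delta Q\rangle\ge0$, which gives the first claim.

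Write $q=(q^x,q^s)$. By optimality, $q^x-g+A^T(s^+-P(s))$ is normal to $\mathcal X$ at $x^+$. Since $A\Delta x^+=\Delta Q-\Delta s^+$, monotonicity of the normal cone gives
$$\langle\Delta q^x-\Delta g,\Delta x^+\rangle\ge\langle\Delta s^+-\Delta P,\Delta s^+-\Delta Q\rangle\ge\langle\Delta s^+,\Delta s^+-\Delta s\rangle=-\langle\Delta q^s,\Delta s^+\rangle .$$
This is (5), and (6) follows by Cauchy–Schwarz. ∎

### 5.2 Proof of Lemma 1

The update of $\chi$ is decoupled from the other variables. Put $a=0$ if $\chi$ is absent from the constraint. If $\chi$ receives the gradient $\epsilon(t-k+1)$ at step $k$, then
$$\chi_k=\chi_{k-1}-\frac{\epsilon(t-k+1)}{\beta_ka^2+1/\eta_k},$$
with $\chi_0$ replaced by $\chi_0/(1+\eta_1\beta_1a^2)$ in the first step. Choose $0<\epsilon\le M/(4t)$ so small that $\chi_0>\chi_1>\dots>\chi_t>0$. Put $f_{t+1}=0$ and
$$\phi_k(\chi)=\epsilon\sum_{j=k}^t\Big(\chi-\frac{\chi_{j-1}+\chi_j}2\Big),\qquad \theta_1(\chi,v)=\max_{1\le k\le t+1}\{\phi_k(\chi)-\langle f_k,v\rangle\}.$$
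This function is $M$-Lipschitz. Its last piece is zero and the other pieces are negative at the origin, so $\theta_1\ge0=\theta_1(0)$.

At $\chi_{k-1}$, the difference $\phi_j-\phi_{j+1}$ is negative for $j<k$ and positive for $j\ge k$. So under (4), piece $k$ is the only active piece at $x_{k-1}$. Its gradient is $(\epsilon(t-k+1),-f_k)$, and induction on $k$ finishes the proof. ∎

### 5.3 Proof of Theorem 1

**(i)** Assumption 1 makes $\theta_1$ $M$-Lipschitz on $\mathcal X$. With $1/\eta_0=0$, put
$$W_k=\|x_k\|^2/\eta_k+\|By_k\|^2+\|\lambda_k-\lambda_*\|^2 .$$
We use Lemma 1 of [1], whose proof applies to every iteration, at the point $(u_*,\lambda_*)$. After taking expectations and using $\|x_{k-1}\|\le D$, it gives
$$\mathbb E[\mathcal L(u_k)+\theta_1(x_{k-1})-\theta_1(x_k)]\le\tfrac12\mathbb E[W_{k-1}-W_k]+\tfrac{\eta_kM^2}2+\tfrac{D^2}2\big(\tfrac1{\eta_k}-\tfrac1{\eta_{k-1}}\big). \tag{7}$$
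The last two terms total at most $2MD/\sqrt k$. Summing and using $\mathcal L\ge0$, we get
$$\mathbb EW_k\le10\,\Gamma\sqrt t\qquad(0\le k\le t). \tag{8}$$

**Claim 1.** *Let $Z^2=\|x_t-x_{t-w}\|^2/\eta_{t-w}+\|B(y_t-y_{t-w})\|^2+\|\lambda_t-\lambda_{t-w}\|^2$. Then $\mathbb EZ^2\le Cw^2\Lambda^2\Gamma/\sqrt t$.*

If $w^2\ge t/16$, then $w^2\Lambda^2\ge t/16$, and the claim follows from $Z^2\le2W_t+2W_{t-w}$ and (8).

Suppose now that $w^2<t/16$. Then $\Lambda\ge1$ and $k_0:=\lceil t/2\rceil\le t-w$. Put $\tau=2\eta_{k_0}$, and consider the Moreau envelope
$$\vartheta(x)=\min_{x'\in\mathcal X}\{\theta_1(x')+\|x-x'\|^2/(2\tau)\}.$$
It is convex and its gradient is $\tau$-cocoercive [21]. On $\mathcal X$ we have $\|\nabla\vartheta\|\le M$ and $\theta_1-\tau M^2/2\le\vartheta\le\theta_1$. Adding the subgradient inequalities for $\theta_1$ and $\vartheta$ yields
$$\langle\theta_1'(x)-\nabla\vartheta(x'),x-x'\rangle\ge-\tau M^2/2\qquad(x,x'\in\mathcal X). \tag{9}$$

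We define a smoothed trajectory that is pulled toward the true one. Let $z_*=(0,\lambda_*)$, $n_k=t-k+w^2$ and $\tilde z_{k_0}=z_*$. For $k\ge k_0$, put
$$\hat g_k=\nabla\vartheta(\tilde x_k),\qquad \hat z_k=T_k(\tilde z_k;\hat g_k),\qquad d_k=z_k-\hat z_k,\qquad \tilde z_{k+1}=\hat z_k+d_k/n_k,$$
and $q_k=H_k(\tilde z_k-\hat z_k)$. Then $\tilde x_k\in\mathcal X$, and $\tilde z_k$ depends only on $\xi_1,\dots,\xi_{k-1}$. For $k>k_0$,
$$\hat z_k-\hat z_{k-1}=d_{k-1}/n_{k-1}-H_k^{-1}q_k. \tag{10}$$

Apply (5) to the smoothed steps $k$ and $k-1$. Put $p=\eta_kq_k^x-\eta_{k-1}q_{k-1}^x$, so that $\Delta\hat x=\Delta\tilde x-p$. Cocoercivity gives
$$\langle\Delta q,\Delta\hat z\rangle\ge\tau\|\Delta\hat g\|^2-\langle\Delta\hat g,p\rangle\ge-\|p\|^2/(4\tau).$$
Since $\tau\ge2\eta_{k-1}\ge2\eta_k$, we have $\|p\|^2/(2\tau)\le\frac12|\Delta q|_k^2+(\eta_{k-1}-\eta_k)\|q^x_{k-1}\|^2$. Now insert (10) and use $2\langle\Delta q,H_k^{-1}q_k\rangle=|q_k|_k^2-|q_{k-1}|_k^2+|\Delta q|_k^2$. This gives
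$$|q_k|_k^2\le|q_{k-1}|_{k-1}^2-\tfrac12|\Delta q|_k^2+\frac{2\langle\Delta q,d_{k-1}\rangle}{n_{k-1}}\le|q_{k-1}|_{k-1}^2+\frac{2\|d_{k-1}\|_k^2}{n_{k-1}^2}. \tag{11}$$

Next, $z_{k-1}-\tilde z_k=(n_k/n_{k-1})d_{k-1}$. Squaring (6), and using (9) and $\mathbb E\|g_k-\hat g_k\|^2\le4M^2$, we obtain
$$\mathbb E\|d_k\|_k^2\le(n_k/n_{k-1})^2\,\mathbb E\|d_{k-1}\|_k^2+3\tau M^2. \tag{12}$$

Let $\Phi_k=\mathbb E[\,|q_k|_k^2+2\|d_k\|_k^2/n_k]$. We have $n_k+1=n_{k-1}$ and $\|d_{k-1}\|_k^2\le\|d_{k-1}\|_{k-1}^2+D^2(1/\eta_k-1/\eta_{k-1})$. So (11) and (12) give
$$\Phi_k\le\Phi_{k-1}+\frac{CMD}{\sqrt t\,n_k}.$$

To bound $\Phi_{k_0}$, note that Assumption 2 makes $0$ a minimizer of $M\|x\|-\langle A^T\lambda_*,x\rangle$ over $\mathcal X$. Hence $A^T\lambda_*-g_*$ is normal to $\mathcal X$ at $0$ for some $g_*$ with $\|g_*\|\le M$. Also $P(\lambda_*)=0$, so $T_{k_0}(z_*;g_*)=z_*$. By (6),
$$|q_{k_0}|_{k_0}^2=\|\hat z_{k_0}-z_*\|_{k_0}^2\le4\eta_{k_0}M^2 .$$
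Together with (8) and $n_{k_0}\ge t/2$, this gives $\Phi_{k_0}\le C\Gamma/\sqrt t$. Since $\sum_{k>k_0}1/n_k\le2\Lambda^2$, every $\Phi_k$ is at most $\Phi:=C\Lambda^2\Gamma/\sqrt t$.

For $k\ge t-w$ we have $1\le n_k\le2w^2$. Measure vectors by the root mean square of $\|\cdot\|_{t-w}$. Then $d_t$ and $d_{t-w}$ have size at most $w\sqrt\Phi$, and each of the $w$ increments (10) has size at most $2\sqrt\Phi$. So $z_t-z_{t-w}$ has size at most $4w\sqrt\Phi$. Lemma 2 gives $Z\le\|z_t-z_{t-w}\|_{t-w}$, and Claim 1 follows.

Since $r(\bar u_{t,w})=(\lambda_{t-w}-\lambda_t)/w$, the claim gives the feasibility bound. For the objective, sum (7) over the window, and use convexity and $W_{t-w}-W_t\le2\sqrt{W_{t-w}}\,Z$:
$$\mathbb E\mathcal L(\bar u_{t,w})\le\frac{MD}w+\frac{\sqrt{\mathbb EW_{t-w}\;\mathbb EZ^2}}w+\frac{4MD}{\sqrt t}\le C\Gamma\Lambda .$$
Here we used $\max\{1/w,1/\sqrt t\}\le C\Lambda$. Finally, $|\theta(u)-\theta(u_*)|\le\mathcal L(u)+\|\lambda_*\|\|r(u)\|$ and $\|\lambda_*\|^2\le\Gamma\sqrt t$. This proves (i).

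**(ii)** It suffices to construct normalized problems with $K^TK=\beta I$. Identifying $x$ with its isometric image $Kx/\sqrt\beta$ then gives the constraint $x=y$ with penalty $\beta$. Throughout, $t$ is large.

*Construction.* Each scalar coordinate $\alpha$ of $x$ gets a coupling $a\in[0,\sqrt\beta]$ and two constraint rows,
$$y'=\sqrt{\beta-a^2}\,\alpha,\qquad y''=a\alpha .$$
Let $V$ be the subspace on which every $y''$ vanishes. The clock has coupling $0$ and an arbitrarily small $\chi_0$. All other coordinates start at $0$.

Put $\nu_j=(\beta+1/\eta_j)^{-1}$. In the free run, a non-clock coordinate with kicks $f_j$ and the multiplier of its second row satisfy
$$\alpha_j=\Pi\big(\alpha_{j-1}+\nu_j(f_j-a\lambda_{j-1}-a^2\alpha_{j-1})\big),\qquad\lambda_j=\lambda_{j-1}+a\alpha_j, \tag{13}$$
where $\Pi$ projects onto the range of $\alpha$.

Let $\delta=10^{-4}$, and let $\mathcal N$ be the set of integers in $[t^{3/4},\delta t]$. For each $n\in\mathcal N$ we build one block, kicked at time $k=t-n$. Put $L=\lceil\delta\sqrt n\rceil\ge20$ and $h=\nu_kM/2$. Define
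$$\psi_j=\frac\pi2-\omega\sum_{i=k+1}^j\sqrt{\nu_i}\quad(k\le j\le t),\qquad\text{with $\omega$ chosen so that }\psi_t=\frac\pi{4L}.$$
Since $\nu_k\le2\nu_t$, we have $\frac1{2n}\le\omega\sqrt{\nu_j}\le\frac3n$ for $k\le j\le t$. The block consists of:

- a latch coordinate in $[0,h]$, with coupling $0$ and kick $M/2$;
- for $m=1,\dots,L$, an oscillator coordinate in $[-h/\sqrt L,\,h/\sqrt L]$, with coupling $a_m=(2m-1)\omega$ and kick $M/(4\sqrt L)$.

We have $a_m\sqrt{\nu_j}\le12\delta/\sqrt n$. Hence $a_m^2=O(t^{-1/4})$, which is at most $\beta$. Each block has squared diameter $5h^2\le2D^2/t$, so $\mathcal X$ has diameter at most $D$. Also $\|f_k\|\le3M/4$.

A block is at rest before its kick. Afterwards its latch stays at $h$, so $\langle f_k,v\rangle\ge Mh/4$ for every position of its oscillators. Thus (4) holds and Lemma 1 supplies $\theta_1$.

Let $\lambda_{m,j}$ be the multiplier of oscillator $m$ at time $j$. Put $\kappa=M\sqrt{\nu_k}/4$, and define a unit vector $e^n\in V^\perp$ by
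$$\ell^n_j=\langle e^n,\lambda_j\rangle=L^{-1/2}\sum_{m=1}^L(-1)^{m-1}\lambda_{m,j}.$$

**Claim 2.** *For $0\le j\le t$, we have $\ell^n_t-\ell^n_j\ge c\,\kappa\min\{1,(t-j)/\sqrt n\}$.*

First ignore $\Pi$ in (13). For oscillator $m$, put $\zeta_j=\alpha_j/\sqrt{\nu_j}+\mathrm i\lambda_j$ and $\varphi_j=a_m\sqrt{\nu_j}$. Then $\zeta_k=\kappa L^{-1/2}(1+\mathrm i\varphi_k)$. Each later step multiplies the real part by $\sqrt{\nu_{j-1}/\nu_j}\in[1,1+1/t]$, and then applies
$$\begin{pmatrix}1-\varphi_j^2&-\varphi_j\\ \varphi_j(1-\varphi_j^2)&1-\varphi_j^2\end{pmatrix}.$$
This matrix is within $2\varphi_j^2$ of the rotation by $\varphi_j$. The accumulated relative error is at most $(1+12\delta)\exp(288\delta^2+\delta)-1<0.01$. Hence
$$\big|\zeta_j-\kappa L^{-1/2}\exp\big(\mathrm i(2m-1)(\pi/2-\psi_j)\big)\big|\le0.01\,\kappa L^{-1/2}. \tag{14}$$
In particular $|\alpha_j|<h/\sqrt L$, so the projection is indeed inactive.

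Taking imaginary parts in (14) gives $|\ell_j^n-\kappa F(\psi_j)|\le0.01\kappa$, where
$$F(\psi)=\frac1L\sum_{m=1}^L\cos((2m-1)\psi)=\frac{\sin(2L\psi)}{2L\sin\psi}.$$
We have $F(\frac\pi{4L})\ge\frac2\pi$, and $F\le\frac12$ on $[\frac\pi{2L},\frac\pi2]$. So $\ell^n_t-\ell^n_j\ge0.1\kappa$ whenever $j<k$ or $\psi_j\ge\frac\pi{2L}$.

For $\psi_j\in[\frac\pi{4L},\frac\pi{2L}]$, use $\lambda_j-\lambda_{j-1}=\varphi_j\,\mathrm{Re}\,\zeta_j$ and the real part of (14):
$$\ell^n_j-\ell^n_{j-1}\ge\frac{\kappa\,\omega\sqrt{\nu_j}}L\Big(\sum_{m=1}^L(2m-1)\sin((2m-1)\psi_j)-0.01L^2\Big).$$
All the sines are nonnegative. At least $L/5$ indices have $L\le2m-1\le3L/2$, and for these the sine exceeds $0.7$. So the increment is at least $0.13\,\kappa L/(2n)\ge c\kappa/\sqrt n$. Summing the increments proves Claim 2.

*Combining the blocks.* Put $w'=\min\{w,\lceil\sqrt t\rceil\}$ and $\mu_n=\min\{1,w'/\sqrt n\}=\min\{1,w/\sqrt n\}$. Then
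$$\|\mu\|^2\ge\sum_{n\in\mathcal N}\frac{w^2}{n+w^2}\ge w^2\log\frac{\delta t+w^2}{t^{3/4}+1+w^2}\ge c\,w^2\Lambda^2 .$$
For the last step, the fraction is at least $\delta t^{1/4}/3$ if $w^2\le t^{3/4}$, and at least $1+\delta t/(6w^2)$ otherwise.

Let $\pi\in\mathbb R^{\mathcal N}$ be the unit vector in the direction of $\mathbf 1/\|\mathbf 1\|+\mu/\|\mu\|$. Then $\langle\pi,\mathbf 1\rangle\ge\|\mathbf 1\|/2$ and $\langle\pi,\mu\rangle\ge\|\mu\|/2$. Set $e=\sum_n\pi_ne^n$. In every block $\kappa^2\ge cMD/\sqrt t$, so Claim 2 gives
$$\ell_t\ge c\sqrt{MD}\,t^{1/4},\qquad J:=\ell_t-\max_{0\le j\le t-w'}\ell_j\ \ge\ c\sqrt{MD}\,t^{-1/4}\,w\Lambda. \tag{15}$$
In the free problem, $\|r(\bar u_{t,w})\|\ge(\ell_t-\ell_{t-w})/w\ge J/w$. Undoing the normalization gives the feasibility bound.

*The wall.* Take $R=\ell_t-J/2\ge\ell_t/2$. The two runs agree through time $t-w'$, and all kicks occur by then. The wall does not affect the clock or the latches. So (4) continues to hold, and both runs use the same $g_k$.

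Let $T_k^0$ and $z_k^0$ refer to the free problem. By (2), the walled run satisfies
$$z_k=T^0_k\big(z_{k-1}-(0,2\gamma_{k-1}e);\,g_k\big)+(0,\gamma_{k-1}e).$$
So (6) gives
$$\|z_k-z_k^0\|_k\le\sqrt{\eta_{k-1}/\eta_k}\,\|z_{k-1}-z^0_{k-1}\|_{k-1}+3\gamma_{k-1}.$$
Since $\sqrt{\eta_{t-w'}/\eta_t}\le4/3$, we get $\|s_t-s_t^0\|\le4\sum_{k<t}\gamma_k$. Also $\langle e,s_t^0\rangle=\ell_t$ and $\langle e,s_t\rangle\le R+\gamma_t$. Hence $\sum_{k>t-w'}\gamma_k\ge J/8$. By (3) and (15), the objective error is at least $\ell_tJ/(16w)\ge cMD\Lambda$. ∎

### 5.4 Proof of Theorem 2

We replace the oscillators by delay lines whose dynamics do not depend on the stepsizes. Put
$$w'=\min\{w,\lfloor\sqrt t\rfloor\},\qquad t'=t-w'\ge t/2,\qquad h_k=\min\{\eta_kM,D\},\qquad \Sigma=\sum_{k=1}^{t'}h_k .$$

*Delay lines.* For each $1\le k\le t'$, let $m=t-k$, and take a block of constraint rows indexed by $\mathbb Z/11m\mathbb Z$. In this block let
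$$V=\{s:s_{-i}=-s_i\ \forall i\},\qquad U=\{s:s_{1-i}=-s_i\ \forall i\}.$$
The reflections in these subspaces are $(R_Vs)_i=-s_{-i}$ and $(R_Us)_i=-s_{1-i}$. Thus $S=(I+R_UR_V)/2$ is the averaged shift $(Ss)_i=(s_i+s_{i-1})/2$.

Put $\rho=\lceil\sqrt m\rceil$, $d_0=\lceil m/2\rceil$ and $\mathcal I=[-d_0-3\rho,\,-d_0-\rho]$. Let $\sigma^k\in U^\perp$ be the normalized indicator of $\mathcal I\cup(1-\mathcal I)$. Let $e^k\in V^\perp$ be the normalized indicator of $[-\rho,\rho]$. Set $G^k_l=\langle e^k,S^l\sigma^k\rangle$.

**Claim 3.** *We have $0\le G^k_0\le\dots\le G^k_m$ and $G^k_m-G^k_{m-w'}\ge cw'/\sqrt t$.*

For $l\le m$, only $\mathcal I$ contributes, because its mirror image starts to the right of $\rho$ and does not wrap around to $[-\rho,\rho]$. Let $\mu(d)$ count the pairs $(i,i')\in\mathcal I\times[-\rho,\rho]$ with $i'-i=d$. Then $\mu(d)=0$ for $d<d_0$, and $\mu(d)=d-d_0+1$ for $d_0\le d\le d_0+2\rho$. Expanding $S^l$ binomially gives
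$$G^k_l-G^k_{l-1}=\frac1{\sqrt2\,(2\rho+1)}\sum_d\mu(d)\,2^{-l}\binom ld\frac{2d-l}l\qquad(1\le l\le m).$$
Every term is nonnegative. For $l=m$, the term $d=\lfloor m/2\rfloor+1$ is positive.

Now let $m$ be large and $m-\sqrt m<l\le m$. The terms with $d-m/2\in[\sqrt m,2\sqrt m]$ have $\mu(d)(2d-l)/l\ge2$. Their binomial mass is at least $c$, by the central limit theorem. So the increment is at least $c/\sqrt m$, and $G_m^k-G^k_{m-w'}\ge c\min\{1,w'/\sqrt m\}$. The positivity of the last increment covers the finitely many remaining $m$. Since $m\le t$ and $w'\le\sqrt t$, Claim 3 follows.

Line $k$ has $x$-variables $\alpha^k\ge0$ and $p^k\in U$, both starting at $0$. Its block of $Kx$ is
$$a_k\alpha^k\sigma^k+Np^k,\qquad a_k^2=M/h_k,$$
where $N$ is large. The coordinate $\alpha^k$ receives the kick $M/2$ at time $k$. We impose $\sum_{k\ge1}(\alpha^k)^2\le D^2/4$ and $\sum_k\|p^k\|^2\le D^2/64$.

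*Accumulator.* Split $\{1,\dots,t'\}$ into intervals, starting a new one at $1$ and at each $k$ with $\eta_kM>D$. Some interval has length $n$ and $h$-sum $\Sigma'$ with $n/\Sigma'\ge t'/\Sigma$. Let $k_1$ be its first element.

Add a coordinate $\alpha^0\in[0,D/2]$ with one constraint row $a_0\alpha^0$, where $a_0^2=M/(8n\Sigma')$. In this block take $U=V=\{0\}$ and $\sigma^0=e^0=1$, so that $S=1$ and $G_l^0=1$. If $\eta_{k_1}M>D$, start $\alpha^0$ at $0$ and give it the kick $M/2$ at time $k_1$. Otherwise $k_1=1$, and we start it at $D/2$ with no kick.

Finally, add a clock with $\chi_0=D/4$ that is absent from the constraint. Then $\mathcal X$ has diameter at most $D$ and $\|f_k\|\le3M/4$. In the free run, kicked coordinates are nonnegative and are zero before their kicks. So (4) holds and Lemma 1 supplies $\theta_1$. Set
$$e=\sum_{k=0}^{t'}\pi_ke^k,\qquad\pi_0=1/\sqrt2,\qquad\pi_k=\sqrt{h_k/(2\Sigma)}\quad(k\ge1).$$

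*Dynamics.* Below, $o(1)$ refers to $N\to\infty$, and $U,V,S$ act blockwise. Since $\sigma^k\perp U$ and $\theta_1$ does not depend on $p$, the update of $p$ decouples. Its unconstrained solution is
$$Np_j=\frac{\eta_jN^2\,\Pi_U(y_{j-1}-\lambda_{j-1})+Np_{j-1}}{\eta_jN^2+1}.$$
By induction, $Np_j$ and $s_j$ are bounded for $j\le t$, uniformly in $N$, in $R\ge0$ and in the choice of subgradients. So the constraint on $p$ is inactive for large $N$, and $Np_j=\Pi_U(y_{j-1}-\lambda_{j-1})+o(1)$. With (2), this yields
$$s_j=Ss_{j-1}+\sum_{k=0}^{t'}a_k\alpha_j^k\sigma^k+\gamma_{j-1}R_Ue+o(1). \tag{16}$$
Here $s_0=0$ and $\gamma_0=0$, and all $\gamma_j$ vanish in the free run.

**Claim 4.** *In the free run, for large $N$, we have $a_k\alpha_k^k\ge\sqrt{Mh_k}/8$ for $1\le k\le t'$, and $a_0\sum_{j=1}^{t'}\alpha_j^0\ge\frac D{32}\sqrt{Mt/\Sigma}$.*

Let $\nu\ge0$ be the multiplier of the ball constraint on $(\alpha^i)_{i\ge1}$ at time $k$. Then
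$$\alpha_k^i=\frac{(\phi_i)_+}{a_i^2+1/\eta_k+\nu},\qquad \phi_i=\tfrac M2\mathbf 1_{i=k}+a_i\langle\sigma^i,R_Vs_{k-1}\rangle+\alpha_{k-1}^i/\eta_k .$$
By (16), all entries of $s_{k-1}$ are at least $-o(1)$, so the middle term is at most $o(1)$. If $\nu>0$, then
$$(1/\eta_k+\nu)D/2\le\|\phi_+\|\le M/2+D/(2\eta_k)+o(1).$$
Hence $\nu\le2M/D$. Line $k$ is at rest before time $k$, so $\phi_k=M/2$, and its denominator is at most $4M/h_k$. Thus $\alpha_k^k\ge h_k/8$, which is the first assertion.

If the accumulator is kicked, it jumps to at least $D/4$, because $a_0^2$ and $1/\eta_{k_1}$ are at most $M/D$. Otherwise it starts at $D/2$. At each unkicked step $j$ of its interval, $\eta_j=h_j/M$, and $\alpha^0$ decreases by at most $\eta_ja_0\lambda^0_j\le\eta_ja_0^2nD/2$. These decreases total at most $D/16$. So $\alpha^0_j\ge D/8$ throughout the interval. Since $a_0n=\sqrt{Mn/(8\Sigma')}\ge\frac14\sqrt{Mt/\Sigma}$, Claim 4 follows.

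*The wall.* Using the free run, define
$$F_j=\sum_{k=0}^{t'}\pi_ka_k\sum_{i=1}^{\min\{j,t'\}}\alpha_i^kG^k_{j-i}.$$
Since $\alpha^k_i=0$ for $i<k$, only lags covered by Claim 3 occur in the lines. So $F_j$ is nondecreasing for $j\le t$, and Claims 3 and 4 give
$$F_{t'}\ge cD\sqrt{Mt/\Sigma},\qquad F_t-F_{t'}\ge\frac{cw'}{\sqrt t}\sum_{k\ge1}\pi_k\sqrt{Mh_k}\ge cw'\sqrt{M\Sigma/t}.$$

Take $R=\max_{0\le j\le t'}\ell_j$, which equals $F_{t'}+o(1)$ by (16). The walled run agrees with the free run through time $t'$. Its later inputs $\alpha^k_j$ are nonnegative, whatever subgradients are chosen. Since $\|S\|\le1$, equation (16) gives
$$R+\gamma_t\ge\langle e,s_t\rangle\ge F_t-\sum_{j<t}\gamma_j-o(1).$$
Thus $\sum_{j>t'}\gamma_j\ge F_t-F_{t'}-o(1)$. For large $N$, inequality (3) bounds the objective error below by $cMDw'/w$. Finally, $w'/w\ge\frac12\min\{1,\sqrt t/w\}$. ∎

### 5.5 Proof of Theorem 3

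Put $\mathcal B_t=\sum_{k\le t}\beta_k$ and $\mathcal C_t=\sum_{k\le t}\eta_k\mathcal B_k$. We first show that, for infinitely many $t$,
$$\eta_t\mathcal B_t^2\ge\tfrac12\beta_t\,\mathcal C_t. \tag{17}$$
If not, then for all large $t$,
$$\frac{\mathcal C_{t-1}}{\mathcal C_t}>1-\frac{\beta_t}{2\mathcal B_t}\ge\sqrt{\frac{\mathcal B_{t-1}}{\mathcal B_t}} .$$
So $\mathcal C_t=O(\sqrt{\mathcal B_t})$, and the failure of (17) gives $\eta_t=O(\beta_t\mathcal B_t^{-3/2})$. This is summable, a contradiction.

Fix $t$ satisfying (17) and $\eta_tM\le D$. For the parameters of Theorem 1, every $t$ qualifies, since $\sum_{k\le t}\sqrt k\le t^{3/2}$. Take $x=(\chi,\alpha^1,\alpha^2)\in[0,D/2]^3$, $x_0=(D/2,D/2,0)$, $V=\{0\}$, and
$$Kx=(a_1\alpha^1,\ a_2\alpha^2),\qquad a_1^2=\frac1{2\mathcal C_t},\qquad a_2^2=\frac1{\eta_t\beta_t}.$$
The only kick is $M/2$ on $\alpha^2$ at time $t$. Condition (4) holds, so Lemma 1 supplies $\theta_1$.

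In the free run, $\lambda^1_k$ is nondecreasing and at most $a_1\mathcal B_kD/2$. So $\alpha^1$ decreases by at most $\sum_{k\le t}\eta_ka_1\lambda_k^1\le D/4$ in total, and $\lambda^1_t\ge a_1\mathcal B_tD/4$. The second block rests until time $t$. Then $\alpha_t^2=\eta_tM/4$ and $\lambda_t^2=M\sqrt{\eta_t\beta_t}/4$.

Take the walled problem with $e=(1,1)/\sqrt2$ and $R=\lambda_t^1/\sqrt2$. It agrees with the free run through time $t-1$ and produces the same $x_t$. Line 2 then gives $y_t=\gamma_te$ with $\gamma_t=(\ell_t-R)/\beta_t=\lambda^2_t/(\sqrt2\beta_t)$. By (17),
$$\theta(u_t)-\theta(u_*)\ge R\gamma_t\ge\frac{MD}{32\sqrt2}\sqrt{\frac{\eta_t\mathcal B_t^2}{\beta_t\mathcal C_t}}\ge\frac{MD}{64}.\qquad∎$$
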